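# Branch-and-Distill: Optimal Error Bounds for Learning Node and Neighbor Label Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow graph models such as GLINKX learn two things: the label distribution of a node's neighbors, and the node's own label distribution. Suppose the model is well specified, its loss is $\gamma$-Polyak–Łojasiewicz, and its log-likelihood gradients are bounded by $G$. For the second task, the GLINKX analysis gives error $O(\sqrt{\log n\log\log n}/n)$, and general stochastic optimization gives $O(LG^2/(\gamma^2n))$ for $L$-smooth losses. We show that the minimax error has order $d/n$, where $d=G^2/\gamma\le n$. It depends on neither the smoothness nor the number of parameters. For the first task, with a fixed number of classes, we determine the minimax error on every graph. It has order $\frac1n\sum_{k\le d}\sigma_k^2$, where the $\sigma_k$ are the singular values of the neighbor-averaging matrix.

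## 1 Introduction

Node classification on large graphs is often done with *shallow* models, which propagate labels a few times and otherwise treat nodes as rows of a table. GLINKX (Papachristou et al., 2022) is a method of this kind that comes with error bounds. It fits one model to the label distribution $Q_i$ of the neighbors of node $i$, and a second model to the distribution $P_i$ of the node's own label. Theorem 1 of that paper states an error of $O(\sqrt{\log n/n})$ for $Q_i$. Theorem 2 states that a two-phase SGD scheme, guided by 2nd-hop labels, has excess cross-entropy $O(\sqrt{\log n\log\log n}/n)$. The proofs assume that the model contains the truth, that the population loss is $L$-smooth and $\gamma$-Polyak–Łojasiewicz (PL), and that the log-likelihood gradients have norm at most $G$.

For the *node's own label*, the general theory of PL losses already gives more. With $n$ fresh samples and decreasing steps, SGD has error $O(LG^2/(\gamma^2n))$ (Karimi et al., 2016; 2026). This exceeds the strongly convex rate by the condition number $L/\gamma$. Masiha et al. (2026) and Ou & Wang (2026) proved that, for general objectives in high dimension, no method that sees only stochastic gradients avoids this factor. Uniform convergence removes it when the individual losses are smooth and $n$ is large compared to the number of parameters and the condition number (Xu & Zeevi, 2020).

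For the *neighbors' labels*, the training targets are averages over overlapping neighborhoods. They are dependent, so the error should depend on the graph. The bounds above do not capture this.

**Goal & Contribution:** We determine the optimal error for both problems. Let $d=G^2/\gamma$.

(i) The distributions $P_i$ can be learned with excess cross-entropy at most $4d/n$ from one label per node, with no smoothness assumption. Once $n\gtrsim cd^2$, where $c$ is the number of classes, a single parameter vector achieves $O(d/n)$. This removes both the logarithms and the condition number, and we prove a matching lower bound (Thm. 2).

(ii) For the distributions $Q_i$, we give upper and lower bounds in terms of the spectrum of the graph. For fixed $c$ they match on every graph (Thm. 1).

(iii) We determine when exact 2nd-hop information lowers the optimal rate (Cor. 3).

## 2 Preliminaries

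### 2.1 Notation

An *array* is an $n\times c$ matrix, with $n,c\ge2$. It is *stochastic* if its rows are probability vectors. For arrays we use $\langle x,x'\rangle=\frac1n\sum_{ij}x_{ij}x'_{ij}$ and the associated norm $\|\cdot\|$. For a positive array $\omega$, put $\|x\|_\omega^2=\frac1n\sum_{ij}x_{ij}^2/\omega_{ij}$. The Euclidean norm of a vector is $|\cdot|$. The letter $C$ denotes absolute constants that may change between occurrences.

For stochastic arrays, let $\mathrm{KL}(P\|P')=\frac1n\sum_{ij}P_{ij}\log(P_{ij}/P'_{ij})$ and $h(P,P')=\|\sqrt P-\sqrt{P'}\|$. We use the standard inequalities
$$h(P,P')^2\le \mathrm{KL}(P\|P'),\qquad \|P-P'\|^2\le \mathrm{KL}(P\|P'),\qquad \|P-P'\|\le2h(P,P').\tag{1}$$

### 2.2 Node Classification

The graph has vertex set $[n]$, neighborhoods $\mathcal N(i)$ and minimum degree $K\ge1$. Let $T_{ik}=\mathbb I\{k\in\mathcal N(i)\}/|\mathcal N(i)|$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T$, with $\sigma_k=0$ for $k>n$, and define
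$$\Lambda(t)=\frac1n\sum_{k\le\lceil t\rceil}\sigma_k^2 .$$
Since $T\mathbf 1=\mathbf 1$, we have $\Lambda(t)\ge1/n$ for $t>0$.

The graph and the features $\xi_i$ are fixed. We observe independent labels $y_i\sim P_i$, whose one-hot array is $Y$. The neighbor distributions are $Q=TP$.

### 2.3 Models & Assumptions

A *model* assigns a positive stochastic array $p_{ij}(w)=p(j\mid\xi_i;w)$ to each $w$ in a neighborhood of a nonempty closed convex set $\Theta\subseteq\mathbb R^D$, and is $C^1$ there. Write
$$s_{ij}(w)=\nabla\log p_{ij}(w),\qquad J_wx=\frac1n\sum_{ij}x_{ij}s_{ij}(w),\qquad f_P(w)=\mathrm{KL}(P\|p(w)).$$
Then $\nabla f_P(w)=-J_wP$ and $J_wp(w)=0$. If $P=p(w_*)$, then $f_P(w)$ is the excess cross-entropy, written $\mathcal G(w)-\mathcal G(w_*)$ by Papachristou et al.

The *slope* $|\partial f|(w)$ is the least $a\ge0$ such that $\nabla f(w)\cdot(w-v)\le a|w-v|$ for all $v\in\Theta$. At interior points it equals $|\nabla f(w)|$. We call $P$ **admissible** if $P\in p(\Theta)$ and the PL inequality holds:
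$$|\partial f_P|(w)^2\ge2\gamma f_P(w)\qquad\text{for all }w\in\Theta .$$
Each result uses one of the following bounds, required for all $w\in\Theta$.

- **(B∞)** $\max_{ij}|s_{ij}(w)|\le G$. This is the bound in the GLINKX analysis.
- **(B2)** $\frac1n\sum_i\max_j|s_{ij}(w)|^2\le G^2$.
- **(V)** $\frac1n\sum_{ij}P_{ij}|s_{ij}(w)-J_wP|^2\le G^2$. This is the usual bounded-variance condition for SGD.

Each condition implies the next. We put $d=G^2/\gamma$. Estimators know the model, $G$ and $\gamma$.

We allow $\Theta=\mathbb R^D$, but a nonconstant PL function on $\mathbb R^D$ cannot have bounded gradients. The standard remedies are a constraint set or a variance bound (Karimi et al., 2026), which is why we include $\Theta$ and (V).

## 3 Method

### 3.1 Components & Motivation

***Distillation:*** Train the model on arbitrary soft labels $m$ until it reaches a stationary point $w$. The slope of the true loss there is at most $|J_w(P-m)|$. The PL inequality therefore bounds the error of $w$ by a quadratic form in $P-m$. We can compute this form without labels, and in a suitable norm its trace is $O(d)$.

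***Branching:*** If $w$ is inaccurate, then $P-m$ has a large component along a few leading eigenvectors of the form. We guess that component, correct $m$, and distill again. After $O(d)$ guessed bits we obtain a model twice as close to $P$. Thus the admissible arrays behave like a set of dimension $d$, however large $D$ and $L$ are.

### 3.2 Our Method: Branch-and-Distill

> **Algorithm 1.** Branch-and-Distill
>
> **Input:** A model, $G$, $\gamma$, the graph and the labels. To learn $Q$, use the distance $\|\cdot\|$ and set $\epsilon^2=\Lambda(cd)$. To learn $P$, use the distance $h$ and set $\epsilon^2=d/n$.
>
> **1st Stage (Branching).** Generate candidates at the scales $2^k\epsilon$ (Lemma 3).
>
> **2nd Stage (Pruning).** Reduce them to a set $\mathcal W$ with few points in each ball (Lemma 4).
>
> **3rd Stage (Selection).** For $Q$, return a minimizer $\hat\theta$ of $\|TY-q(\theta)\|$ over $\mathcal W$. For $P$, say that $w$ *beats* $v$ if
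> $$\prod_{i=1}^n\frac{\sqrt{p_{iy_i}(v)}+2\sqrt{p_{iy_i}(w)}}{2\sqrt{p_{iy_i}(v)}+\sqrt{p_{iy_i}(w)}}\ge1 .$$
> Return a minimizer $\hat w\in\mathcal W$ of $\mathrm{rad}(v)=\max\{h(p(v),p(w)):w\in\mathcal W\text{ beats }v\}$.

***Scalability:*** Only the 3rd Stage reads labels. The algorithm performs $n^{O(cd)}$ distillations. If the true loss is $L$-smooth for a known $L$, each takes $O((1+L/\gamma)\log(nd))$ projected gradient steps (Lemma 2). So $L$ affects only the running time. That time is polynomial for fixed $c$ and $d$, but far larger than the cost of SGD.

### 3.3 Theoretical Analysis

***Learning the neighbors' distribution:*** Counting the labels of neighbors has squared error at most $\Lambda(n)=\frac1n\sum_i1/|\mathcal N(i)|\le 1/K$. Our first result says that a parametric model truncates this spectral sum. All proofs are in Apps. A and B.

**Theorem 1.** *On every graph, the following hold.*

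1. *Let the model $q$ satisfy (B2), with $d\ge1$. If $Q=TP$ is admissible for $q$, then Alg. 1 satisfies*
$$\mathbb E\|q(\hat\theta)-Q\|^2\le C\Lambda(cd).$$
*Under (B∞), it also satisfies $\mathbb E\max_{ij}|q_{ij}(\hat\theta)-Q_{ij}|\le Cd\sqrt{c\Lambda(cd)}$.*

2. *For every $d\ge9$ there is a model satisfying (B2), with $G^2/\gamma\le d$, for which every estimator has $\mathbb E\|\hat Q-Q\|^2\ge\Lambda(d)/C$ at some $P$ with $Q=TP$ admissible.*

Since $\Lambda(cd)\le c\Lambda(d)$, the bounds match for fixed $c$. Three cases are instructive.

- On an undirected graph with maximum degree $K_{\max}$, we have $\sigma_1^2\le K_{\max}/K$. For fixed $c$, $d$ and degree ratio, the entrywise error is $O(n^{-1/2})$ at all nodes simultaneously.
- On a $K$-regular expander with $\sigma_2^2\le4/K$, the squared error is $O(1/n+cd/(nK))$. The complexity of the model is divided by the number of *edges*.
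- On the complete bipartite graph with sides $K$ and $n-K>K$, every estimator has squared error at least $1/(328K)$ for some one-parameter model with (B∞) and absolute constants $L,G,\gamma$ (App. B.3). So, under these assumptions, the rate in Theorem 1 of Papachristou et al. cannot hold on all graphs. Its proof treats overlapping neighborhood averages as fresh samples.

***Learning a node's own distribution:*** We now state our main result.

**Theorem 2.** *On every graph, the following hold.*

1. *Assume (B∞), $d\ge1$ and $n\ge C_1cd^2$, where $C_1$ is an absolute constant. For every admissible $P$, Alg. 1 satisfies*
$$\mathbb E f_P(\hat w)\le C\,\frac{G^2}{\gamma n}.$$

2. *Assume (B2). For every $n$ there is an estimator $\hat P$, not necessarily in $p(\Theta)$, such that for every admissible $P$,*
$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\frac{4G^2}{\gamma n}.$$
*Without (B2), there is an estimator with error at most $5G^2/(\gamma n)+(32/n)^3\log c$ for every admissible $P$ satisfying (V).*

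3. *For every $d\ge18$ there is a model satisfying (B∞), with $G^2/\gamma\le d$, for which every estimator has $\mathbb E\,\mathrm{KL}(P\|\hat P)\ge\min\{d,n\}/(Cn)$ at some admissible $P$.*

There is no conflict with the lower bounds of Masiha et al. and Ou & Wang. Those concern arbitrary objectives accessed through stochastic gradients. We use the fact that the model is known and contains the truth.

***The role of 2nd-hop labels:*** The proof of the GLINKX two-phase bound treats the propagated predictions $Tq(\hat\theta)$ as consistent estimates of $P$. This requires $P=T^2P$, an exact form of monophily. Thm. 2 does not need it. The next result shows how much it helps when it holds.

**Corollary 3.** *Let the graph be undirected, and let $M$ be the number of classes of nodes joined by walks of even length. Let $d\ge9$. Consider models satisfying (B2) with $G^2/\gamma\le d$, and admissible $P$ with $P=T^2P$. The minimax KL error, in the worst case over such models, lies between*
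$$\frac{\min\{d,M\}}{Cn}\qquad\text{and}\qquad\frac{\min\{4d,(c-1)M\}}{n}.$$
*The lower bound persists when $Q$ is known to be admissible for a second such model.*

## 4 Conclusions

A well-specified PL model has statistical dimension $G^2/\gamma$. This number determines the optimal error for a node's own label distribution and, together with the spectrum of the graph, the optimal error for its neighbors' distribution. We leave open (i) whether these rates can be attained in time polynomial in $d$, (ii) whether Thm. 2(1) holds for $n<C_1cd^2$, and (iii) the sharp dependence on $c$ in Thm. 1.

## References

- V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
- A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.
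- Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probab. Theory Relat. Fields*, 2011.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.
- J. Chen, C. Donnat, O. Klopp, J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
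- H. Karimi, J. Nutini, M. Schmidt. The Polyak–Łojasiewicz paper: a 10-year retrospective. arXiv:2611.17745, 2026.
- A. Kirichenko, H. van Zanten. Minimax lower bounds for function estimation on graphs. arXiv:1709.06360, 2017.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
- S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*, 2023.
- W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.
- M. Papachristou, R. Goel, F. Portman, M. Miller, R. Jin. GLINKX: a scalable unified framework for homophilous and heterophilous graphs. arXiv:2211.00550, 2022.
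- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- K. Rose, E. Gurewitz, G. Fox. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.*, 1990.
- M. Safaryan, A. Peste, D. Alistarh. Knowledge distillation performs partial variance reduction. arXiv:2305.17581, 2023.
- J. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.*, 1979.
- Y. Xu, A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186, 2020.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

# Supplementary Material

## A Model Addendum

Fix $w_0\in\Theta$. The distance to a parameter $w$ means the distance to the array $p(w)$.

### A.1 Consequences of the PL Inequality

**Lemma 1.** *Let $P$ be admissible and $w\in\Theta$, and write $h=h(P,p(w))$.*

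*(a) Under (B2), $f_P(w)\le d/2$ and $f_P(w)\le\frac{cd}2\|P-p(w)\|^2$.*

*(b) Under (B∞), $\max_{ij}|\log(P_{ij}/p_{ij}(w))|\le\sqrt{2df_P(w)}$.*

*(c) Under (B∞), $f_P(w)\le C(h^2+dh^4)$.*

*Proof.* (a) We have $2\gamma f_P(w)\le|J_wP|^2\le G^2$. Also, by Cauchy–Schwarz, $|J_wP|^2=|J_w(P-p(w))|^2\le cG^2\|P-p(w)\|^2$.

(b) This follows from the known quadratic growth of PL functions (Karimi et al., 2016), which we prove for our setting. Take $0<a<\sqrt{\gamma/2}$, and let $v$ minimize the coercive function $\sqrt{f_P}+a|\cdot-w|$ on $\Theta$. If $f_P(v)>0$, optimality gives $|\partial f_P|(v)\le2a\sqrt{f_P(v)}$, contradicting PL. Hence $p(v)=P$ and $|v-w|\le\sqrt{f_P(w)}/a$. Each $\log p_{ij}$ is $G$-Lipschitz on $\Theta$. Let $a\uparrow\sqrt{\gamma/2}$.

(c) For $u>0$ we have $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$, because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. Apply this to $u=P_{ij}/p_{ij}(w)$ and sum with weights $p_{ij}(w)/n$. By (b),
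$$f_P(w)\le Ch^2\big(1+\sqrt{2df_P(w)}\big)\le Ch^2+\tfrac12f_P(w)+C^2dh^4.\qquad\square$$

### A.2 Distillation

Let $m$ be a stochastic array and $\eta>0$. A minimizer $w$ of $f_m+\eta|\cdot-w_0|$ on $\Theta$ exists and satisfies $|\partial f_m|(w)\le\eta$. Since $\nabla f_m-\nabla f_P=J_w(P-m)$, any such approximately stationary $w$ satisfies
$$\sqrt{2\gamma f_P(w)}\le\eta+|J_w(P-m)|\qquad\text{for every admissible }P.\tag{2}$$

**Lemma 2.** *Assume (B2). Given a stochastic array $m$ and $\tau>0$, one can choose $w\in\Theta$, finitely many points $w_t\in\Theta$, and weights $\lambda_t\ge0$ with $\sum_t\lambda_t\le1$, such that every admissible $P$ satisfies*
$$f_P(w)\le\tau+B(P-m),\qquad B(x):=\frac9\gamma\sum_t\lambda_t|J_{w_t}x|^2.\tag{3}$$
*If (3) is required only for admissible $P$ with $L$-Lipschitz $\nabla f_P$, then $O((1+L/\gamma)\log(2+d/\tau))$ projected gradient steps on $f_m$ suffice.*

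*Proof.* The first claim follows from (2) with $\eta^2=\gamma\tau$ and the single point $w_t=w$.

For the second, let $w_{t+1}$ be the projection of $w_t-\nabla f_m(w_t)/(2L)$ onto $\Theta$. Put $e_t=|J_{w_t}(P-m)|$ and $\delta_t=|w_{t+1}-w_t|$. The projection satisfies
$$\big(\nabla f_m(w_t)+2L(w_{t+1}-w_t)\big)\cdot(v-w_{t+1})\ge0\qquad\text{for all }v\in\Theta .$$
With smoothness of $f_P$, this gives $|\partial f_P|(w_{t+1})\le3L\delta_t+e_t$. By PL,
$$\frac{\gamma}{9L}f_P(w_{t+1})\le L\delta_t^2+\frac{e_t^2}{9L}.$$
Taking $v=w_t$ and using smoothness again,
$$f_P(w_{t+1})\le f_P(w_t)-\tfrac32L\delta_t^2+e_t\delta_t\le f_P(w_t)-L\delta_t^2+\frac{e_t^2}{2L}.$$
Add the two bounds. With $\alpha=(1+\gamma/(9L))^{-1}$, we get $f_P(w_{t+1})\le\alpha(f_P(w_t)+e_t^2/L)$. By Lemma 1(a),
$$f_P(w_N)\le\alpha^N\frac d2+\frac1L\sum_{t<N}\alpha^{N-t}e_t^2 .$$
Since $\sum_{k\ge1}\alpha^k=9L/\gamma$, this is (3) with $w=w_N$ once $\alpha^Nd/2\le\tau$. $\square$

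For the gradient implementation, read "admissible" as "admissible with $L$-smooth loss" in the analysis of Alg. 1. The proofs do not change.

### A.3 Branching

The arrays $\sqrt{n\omega_{ij}}\,e_{ij}$ are an orthonormal basis for $\|\cdot\|_\omega$. So the trace of the form $x\mapsto|J_wx|^2$ in this inner product is
$$\frac1n\sum_{ij}\omega_{ij}|s_{ij}(w)|^2 .\tag{4}$$
Under (B2), this is at most $bG^2$ if the rows of $\omega$ sum to at most $b$.

**Lemma 3.** *Assume (B2). Let $\omega$ be a positive array with row sums at most $b$, let $m_0$ be stochastic, and let $r,\delta>0$. One can construct a list of at most $7^{72bdr/\delta}$ parameters, using one distillation for each, with the following property. Every admissible $P$ with $\|P-m_0\|_\omega^2\le r$ has $f_P(w)\le\delta$ for some listed $w$.*

*Proof.* All geometry in this proof refers to $\|\cdot\|_\omega$. Put $a=\delta/(18bd)$. We build a tree of stochastic arrays rooted at $m_0$.

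At a vertex $m$, apply Lemma 2 with $\tau=\delta/2$, and add the resulting $w$ to the list. By (4), $\operatorname{tr}B\le9bd$. Let $\beta_1\ge\dots\ge\beta_{nc}$ be the eigenvalues of $B$, and set $\beta_{nc+1}=0$. Let $\Pi_k$ project onto the span of the first $k$ eigenvectors.

For each $k\le nc$, choose a $1$-net of the unit sphere of that span with at most $3^k$ points. For each net point $u$, create a child by projecting $m+\frac12\sqrt{ka}\,u$ onto the convex set of stochastic arrays. Give this edge cost $k$. Keep only the vertices whose path from the root costs at most $N=\lfloor4r/a\rfloor$.

An integer $t\ge1$ has $2^{t-1}$ compositions, so at most $6^t$ paths have cost $t$. The tree therefore has at most $\sum_{t=0}^N6^t\le7^N$ vertices.

Fix $P$ as in the statement. Suppose that $f_P(w)>\delta$ at a vertex $m$, and put $x=P-m$. Then $B(x)>\delta/2\ge a\operatorname{tr}B$. Summation by parts gives
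$$B(x)=\sum_k(\beta_k-\beta_{k+1})\|\Pi_kx\|_\omega^2,\qquad\operatorname{tr}B=\sum_k(\beta_k-\beta_{k+1})\,k .$$
Hence $\|\Pi_kx\|_\omega^2>ka$ for some $k$. A net point $u$ within distance $1$ of $\Pi_kx/\|\Pi_kx\|_\omega$ has $\langle u,x\rangle_\omega\ge\frac12\sqrt{ka}$. Projection does not increase the distance to $P$, so the corresponding child $m'$ satisfies
$$\|P-m'\|_\omega^2\le\|P-m\|_\omega^2-ka/4 .$$
Follow such children from the root. The squared distance starts at most $r$ and stays nonnegative, so the total cost never exceeds $N$, and the path stays in the tree. The tree is finite, so the path reaches a vertex with $f_P(w)\le\delta$. $\square$

### A.4 Pruning

Let $\varrho$ be either the distance $\|\cdot\|$ or $h$. Both are at most $2$ on stochastic arrays.

**Lemma 4.** *Let $\epsilon>0$. Suppose that for every $v\in\Theta$ and every integer $k\ge0$, with $R=2^k\epsilon$, we can list at most $e^{a_k}$ parameters that $R$-cover the admissible arrays within distance $2R$ of $v$. Then we can construct a finite set $\mathcal W\subseteq\Theta$ that $5\epsilon$-covers all admissible arrays and satisfies*
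$$\#\{w\in\mathcal W:\varrho(w,v)\le2^k\epsilon\}\le e^{a_0+\dots+a_k}\qquad(v\in\mathcal W,\ k\ge0).$$

*Proof.* Apply the hypothesis successively at levels $k,k-1,\dots,0$. This gives a list $\mathcal C(v,k)$, of size at most $e^{a_0+\dots+a_k}$, that $\epsilon$-covers the admissible arrays within $2^{k+1}\epsilon$ of $v$. Let $k_0\ge0$ be the least integer with $2^{k_0}\epsilon\ge2$. Then $\mathcal C=\mathcal C(w_0,k_0)$ is an $\epsilon$-cover of all admissible arrays.

Discard $w\in\mathcal C$ if there are $v\in\mathcal C$ and $k\le k_0$ with $\varrho(w,v)\le2^k\epsilon$ and $\varrho(w,\mathcal C(v,k))>2\epsilon$. A point within $\epsilon$ of an admissible $P$ is never discarded. Indeed, $P$ would be within $2^{k+1}\epsilon$ of $v$, and hence within $\epsilon$ of $\mathcal C(v,k)$.

Let $\mathcal W$ be a maximal set of survivors with pairwise distances greater than $4\epsilon$. It is a $5\epsilon$-cover. No two of its points lie within $2\epsilon$ of the same member of $\mathcal C(v,k)$, which proves the count for $k\le k_0$. For $k>k_0$ the ball contains no further points. $\square$

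In both applications $\epsilon^2\ge1/n$ and $a_k=O(cd)$. Thus $k_0=O(\log n)$, and the construction uses $n^{O(cd)}$ distillations.

## B Proofs

### B.1 Proof of Thm. 1(1) (Parametric Estimation of $Q$)

Let $\ell=\lceil cd\rceil$ and $\epsilon^2=\Lambda(cd)$. Apply Lemma 3 with $\omega\equiv1$, $b=c$, $m_0=q(v)$, $r=4R^2$ and $\delta=R^2$. By (1), this verifies the hypothesis of Lemma 4 with $a_k\le C\ell$. Fix $v\in\mathcal W$ with $\|q(v)-Q\|\le5\epsilon$.

**Noise.** Write $T=T_1+T_2$, where $T_1$ retains the $\ell$ largest singular values, and put $Z_1=T_1(Y-P)$ and $Z_2=T_2(Y-P)$. The rows of $Y-P$ are independent and centered, with $\mathbb E|Y_k-P_k|^2\le1$. Therefore
$$\mathbb E\|Z_1\|^2\le\|T_1\|_F^2/n=\epsilon^2 .$$
For a fixed array $x\neq0$,
$$\langle Z_2,x\rangle=\frac1n\sum_k(Y_k-P_k)\cdot(T_2^\top x)_k .$$
The $k$-th term ranges over an interval of length at most $\sqrt2\,|(T_2^\top x)_k|/n$. The squared lengths sum to at most $2\sigma_{\ell+1}^2\|x\|^2/n\le2\epsilon^2\|x\|^2/\ell$. By Hoeffding's inequality,
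$$\Pr\big[\langle Z_2,x\rangle\ge\|x\|^2/4\big]\le\exp\big(-\ell\|x\|^2/(16\epsilon^2)\big).$$
Let $W$ be the largest $\|x\|$ among the arrays $x=q(\theta)-q(v)$, $\theta\in\mathcal W$, that satisfy $\langle Z_2,x\rangle\ge\|x\|^2/4$. For $k\ge1$, Lemma 4 and a union bound give
$$\Pr[2^{k-1}\epsilon<W\le2^k\epsilon]\le\exp\big(C\ell(k+1)-\ell\,4^{k-3}\big).$$
Use this for all $k$ above a large absolute constant. Since $\ell\ge1$, we get $\mathbb EW^2\le C\epsilon^2$.

**Selection.** For $x=q(\hat\theta)-q(v)$, optimality of $\hat\theta$ gives
$$\|x\|^2\le2\langle TY-q(v),x\rangle\le(10\epsilon+2\|Z_1\|)\|x\|+2\langle Z_2,x\rangle .$$
So either $\|x\|\le W$ or $\|x\|\le20\epsilon+4\|Z_1\|$. It follows that $\mathbb E\|q(\hat\theta)-Q\|^2\le C\epsilon^2$.

Finally, $|a-b|\le|\log(a/b)|$ for $a,b\in(0,1]$. Under (B∞), Lemma 1(a,b) thus gives
$$\max_{ij}|q_{ij}(\hat\theta)-Q_{ij}|\le d\sqrt c\,\|q(\hat\theta)-Q\| .$$
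Taking expectations completes the proof. $\square$

### B.2 Proof of Thm. 2(1–2) (Parametric Estimation of $P$)

#### Part 1

**Candidates.** Let $\epsilon^2=d/n$ and $R=2^k\epsilon$. We verify the hypothesis of Lemma 4 for $h$. Let $P$ be admissible with $h(P,p(v))\le2R$.

Suppose $R^2\le1/d$. Lemma 1(c) gives $f_P(v)\le C/d$, and then Lemma 1(b) gives $P_{ij}/p_{ij}(v)\le C$. Consequently $\|P-p(v)\|_{p(v)}^2\le CR^2$. Apply Lemma 3 with $\omega=m_0=p(v)$, $b=1$ and $\delta=R^2$. By (1), it produces an $R$-cover with $a_k\le Cd$.

Suppose $R^2>1/d$. By (1), $\|P-p(v)\|^2\le16R^2$, and Lemma 3 with $\omega\equiv1$ gives $a_k\le Ccd$. In this case $4^k>n/d^2\ge C_1c$.

In both cases $a_k\le Ad(1+4^k/C_1)$, where $A\ge1$ is an absolute constant independent of $C_1$. Take $C_1=140A$. Then
$$a_0+\dots+a_k\le Ad(k+1)+d\,4^k/104.\tag{5}$$

**Tests.** Fix parameters $v,w$. Put $a=\sqrt{p(v)}$, $b=\sqrt{p(w)}$, $\delta=\|b-a\|$ and $e=\|\sqrt P-a\|$. Entrywise, define $z=(2a+b)/3$ and $\psi=(a+2b)/(2a+b)$. Then
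$$\psi-1=\frac{b-a}{3z}\le1,\qquad P=(\sqrt P-z)^2+z(2\sqrt P-z).$$
Since $\|a\|=\|b\|=1$, we have $\langle a,b-a\rangle=-\delta^2/2$. Hence
$$\begin{aligned}\langle P,\psi-1\rangle&\le\|\sqrt P-z\|^2+\tfrac13\langle2\sqrt P-z,b-a\rangle\\&\le(e+\delta/3)^2+\tfrac13\big(2e\delta-\tfrac56\delta^2\big)=e^2+\tfrac43e\delta-\tfrac16\delta^2 .\end{aligned}$$
If $e\le\delta/16$, this is at most $-\delta^2/13$. Markov's inequality and independence then give
$$\Pr[w\text{ beats }v]\le\prod_i\mathbb E\psi_{iy_i}\le e^{n\langle P,\psi-1\rangle}\le e^{-n\delta^2/13}.\tag{6}$$

**Selection.** Fix $v\in\mathcal W$ with $h(P,p(v))\le5\epsilon$. For $k\ge8$, (5) and (6) yield
$$\Pr[2^{k-1}\epsilon<\mathrm{rad}(v)\le2^k\epsilon]\le\exp\big(Ad(k+1)-d\,4^k/104\big).$$
Since $d\ge1$, we get $\mathbb E\,\mathrm{rad}(v)^4\le C\epsilon^4$.

Exchanging two parameters inverts their test statistic, so one of them beats the other. Therefore
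$$h(p(\hat w),p(v))\le\max\{\mathrm{rad}(v),\mathrm{rad}(\hat w)\}=\mathrm{rad}(v),$$
and $\mathbb E\,h(P,p(\hat w))^4\le C\epsilon^4$. By Lemma 1(c) and $d\epsilon^2\le1$,
$$\mathbb Ef_P(\hat w)\le C(\epsilon^2+d\epsilon^4)\le Cd/n.\qquad\square$$

#### Part 2

We bound the Bayes risk of every prior and then apply the minimax theorem. All priors below are finitely supported on admissible arrays. In case (V), these arrays also satisfy (V).

For a prior $\rho$ with mean $\bar P$, define its *spread*
$$\Delta(\rho)=\mathbb E_\rho\mathrm{KL}(P\|\bar P)=\min_m\mathbb E_\rho\mathrm{KL}(P\|m),$$
where $m$ ranges over stochastic arrays. The spread is concave in $\rho$. Let $\phi(x)=x$ on $[0,1]$ and $\phi(x)=1+\log x$ for $x\ge1$. This function is increasing and concave. We write $I$ for mutual information and $H$ for entropy.

**Lemma 5.** *Let $P\sim\nu$ and $\lambda>0$. Under (B2), there is a finite-valued random variable $U$, with $\rho_U$ the conditional law of $P$ given $U$, such that*
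$$I(P;U)+\lambda\,\mathbb E\Delta(\rho_U)\le\frac d2\,\phi\!\left(\frac{2\lambda\Delta(\nu)}d\right).$$
*Under (V), the same holds with $\Delta(\nu)$ added to the right side.*

*Proof.* Let $g(\lambda)$ be the infimum of the left side. It equals $H(\nu)$ plus the lower convex envelope of $\Phi=\lambda\Delta-H$ at $\nu$. The infimum is attained, because $\Phi$ is continuous on a finite-dimensional simplex.

Let $\rho$ be a conditional law with positive weight in an optimal decomposition, and let $\bar P$ be its mean. Take a function $\zeta$ of $P$ with $\mathbb E_\rho\zeta=0$. For small $t$, splitting $\rho$ equally into $\rho(1\pm t\zeta)$ cannot lower the objective. So the second derivative of $\Phi(\rho(1+t\zeta))$ at $t=0$ is nonnegative. Since $\Delta(\rho)$ is a linear function of $\rho$ minus $\frac1n\sum_{ij}\bar P_{ij}\log\bar P_{ij}$, this says
$$\lambda\,\|\mathbb E_\rho[\zeta P]\|_{\bar P}^2\le\mathbb E_\rho\zeta^2 .$$
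Let $u$ be a unit top eigenvector of the covariance of $P\sim\rho$ in the inner product of $\|\cdot\|_{\bar P}$, with eigenvalue $\mu$. Taking $\zeta=\langle u,P-\bar P\rangle_{\bar P}$ gives $\lambda\mu^2\le\mu$. So the covariance has operator norm at most $1/\lambda$. By (4), under (B2), every $w\in\Theta$ satisfies
$$X:=\mathbb E_\rho|J_w(P-\bar P)|^2\le\frac1{\lambda n}\sum_{ij}\bar P_{ij}|s_{ij}(w)|^2\le\frac{G^2}\lambda .$$
Choose $w$ as in (2) with $m=\bar P$. Then
$$\sqrt{2\gamma\Delta(\rho)}\le\sqrt{2\gamma\,\mathbb E_\rho f_P(w)}\le\eta+\sqrt X .$$
Letting $\eta\downarrow0$ gives $\Delta(\rho)\le d/(2\lambda)$.

Under (V), subtract $J_w\bar P$ from every $s_{ij}(w)$. This leaves $J_w(P-\bar P)$ unchanged. The law of total variance then gives $X\le(G^2+X)/\lambda$. So $\Delta(\rho)\le d/(2(\lambda-1))$ for $\lambda>1$.

The function $g$ is an infimum of affine functions with slopes in $[0,\Delta(\nu)]$. It is therefore concave and Lipschitz, and $g(0)=0$. Wherever it is differentiable, $g'(\lambda)=\mathbb E\Delta(\rho_U)$ for an optimal $U$. Under (B2),
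$$g(\lambda)\le\int_0^\lambda\min\Big\{\Delta(\nu),\frac d{2t}\Big\}\,dt=\frac d2\,\phi\!\left(\frac{2\lambda\Delta(\nu)}d\right).$$
Under (V), the interval $[0,1]$ contributes at most $\Delta(\nu)$, and the rest contributes at most the same integral. $\square$

**Revealing labels gradually.** Let $P\sim\nu$. For $s\in[0,1]$, let $S_s$ contain each node independently with probability $s$. Couple these sets so that they increase with $s$ and are independent of $(P,Y)$. Define
$$F(s)=I(P;Y_{S_s}\mid S_s),\qquad a(s)=\frac1n\sum_iI\big(P;y_i\mid Y_{S_s\setminus\{i\}},\,S_s\setminus\{i\}\big).$$
Differentiating in each node's inclusion probability and using the chain rule gives $F'(s)=na(s)$.

The labels are independent given $P$. So the $i$-th term of $a(s)$ is the Bayes KL risk for estimating $P_i$ from the revealed labels of the other nodes. More observations cannot increase a Bayes risk. Hence $a$ is nonincreasing and at most $\log c$, and the posterior $\nu_s$ given $(S_s,Y_{S_s})$ satisfies
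$$\mathbb E\Delta(\nu_s)\le a(s).\tag{7}$$

Condition on the observations at time $s/2$. Each remaining node is revealed by time $s$ with probability $(s/2)/(1-s/2)\le s$. Take $U$ from Lemma 5 for the prior $\nu_{s/2}$ and $\lambda=sn$, generated independently of the new labels given $P$. The information that the new labels carry about $P$ is at most
$$I(P;U)+s\sum_{i\notin S_{s/2}}I(P;y_i\mid U)\le I(P;U)+sn\,\mathbb E\Delta(\rho_U).$$
Average over the conditioning, and use Lemma 5, Jensen's inequality and (7). Under (B2),
$$\frac{sn}2\,a(s)\le F(s)-F(s/2)\le\frac d2\,\phi\!\left(\frac{2sn\,a(s/2)}d\right).$$
With $x(s)=2sn\,a(s)/d$, this reads
$$x(s)\le2\phi\big(2x(s/2)\big).\tag{8}$$
The supremum $x_*$ of $x$ is finite and satisfies $x_*\le2\phi(2x_*)$. Since $2+2\log(2x)<x$ for all $x\ge7.5$, we get $x_*<7.5$. By (7), the Bayes risk given all labels is at most $a(1)\le3.75\,d/n$.

Under (V), the right side of (8) gains the term $4x(s/2)/(sn)$. The tangent bound $\phi(y)\le\log32+y/32$ then gives
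$$x(s)\le7+x(s/2)/4\qquad\text{whenever }sn\ge32 .$$
Iterate from $s=1$ down to $s=2^{-k}$, where $k\ge0$ is the least integer with $2^{-k}n<32$. Using $a\le\log c$ at the end, we get
$$a(1)\le\frac{14d}{3n}+8^{-k}\log c\le\frac{14d}{3n}+\Big(\frac{32}n\Big)^3\log c .$$

**From priors to one estimator.** Choose $\eta\in(0,1)$ with $-\log(1-\eta)=d/(4n)$. Consider the maps from $[c]^n$ to stochastic arrays with all entries at least $\eta/c$. They form a compact convex set, on which the risk at each $P$ is continuous and convex.

Mixing the posterior mean with weight $\eta$ on the uniform array gives such a map and adds at most $d/(4n)$ to the risk. So, for every prior, some map in the set meets the claimed bound on average. By the minimax theorem, every finite set of arrays $P$ admits one map that meets the bound at all of them. By compactness, one map meets it at every $P$ under consideration. $\square$

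### B.3 Proof of the Lower Bounds and Cor. 3

Let $V$ be an $n\times k$ matrix with orthonormal columns and rows $V_i$. Define a model $p^V$ by
$$p^V_{i1}(w)=\tfrac12+\sqrt n\,V_i\cdot w,\qquad\Theta_V=\{w:\sqrt n\max_i|V_i\cdot w|\le\tfrac14\}.$$
The remaining mass is divided equally among the other classes. Write $z=\sqrt n\,w$.

**Lemma 6.** *(a) The model $p^V$ satisfies (B2) with $G^2=16k$, and (B∞) with $G^2=16n\max_i|V_i|^2$. Every array in the model is admissible with $\gamma=16/9$ and has a $16$-smooth loss.*

*(b) There is a prior on $\Theta_V$ under which every estimator satisfies $\mathbb E(\hat z_l-z_l)^2\ge1/164$ for each $l\le k$.*

*Proof.* (a) We have $|s_{ij}|\le4\sqrt n|V_i|$, which gives both bounds. The Hessian is
$$\nabla^2f_P=\sum_i\Big(\frac{P_{i1}}{p_{i1}^2}+\frac{1-P_{i1}}{(1-p_{i1})^2}\Big)V_iV_i^\top ,$$
so its eigenvalues lie in $[16/9,16]$. Strong convexity gives
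$$f_P(w)\le\nabla f_P(w)\cdot(w-w_*)-\tfrac\gamma2|w-w_*|^2\le|\partial f_P|(w)^2/(2\gamma).$$

(b) Let $\chi(t)=\cos^2(2\pi t)\,\mathbb I\{|t|\le1/4\}$, and take the prior density $\varpi(z)\propto\prod_i\chi(V_i\cdot z)$. It has compact support and a Lipschitz gradient. The van Trees inequality (Gill & Levit, 1995) states that
$$\mathbb E(\hat z_l-z_l)^2\ge\Big(\mathbb E\,\mathcal F_l(z)+\int(\partial_l\varpi)^2/\varpi\Big)^{-1},$$
where $\mathcal F_l$ is the Fisher information of the labels for $z_l$. Here $\mathcal F_l=\sum_iV_{il}^2/(P_{i1}(1-P_{i1}))\le16/3$. Since $\int\partial_l^2\varpi=0$,
$$\int(\partial_l\varpi)^2/\varpi=\mathbb E[-\partial_l^2\log\varpi]=8\pi^2\sum_iV_{il}^2\,\mathbb E\sec^2(2\pi V_i\cdot z).$$
Marginals of log-concave functions are log-concave (Prékopa, 1973). So, if $V_i\ne0$, the density of $V_i\cdot z$ on $[-\frac14,\frac14]$ is proportional to $\chi g$ for an even log-concave $g$. Both $\chi$ and $g$ are nonincreasing in $|t|$, and $\chi$ has average $1/2$ on this interval. Chebyshev's integral inequality gives
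$$\mathbb E\sec^2(2\pi V_i\cdot z)=\frac{\int g}{\int\chi g}\le2 .$$
Finally, $16/3+16\pi^2<164$. $\square$

**Thm. 1(2).** Let $k=\min\{\lfloor d/9\rfloor,n\}$. Let $V$ and $U$ hold the top $k$ right and left singular vectors of $T$. Draw $P$ from $p^V$ with the prior of Lemma 6. The first column of $Q$ is $\frac12\mathbf 1+\sum_l\sigma_lz_lU_{\cdot l}$, and its entries lie in $[\frac14,\frac34]$ because $T$ averages. So $Q$ is admissible for $q=p^U$, which has $G^2/\gamma=9k\le d$.

Given $\hat Q$, set $\hat z_l=U_{\cdot l}\cdot(\hat Q_{\cdot1}-\frac12\mathbf 1)/\sigma_l$ whenever $\sigma_l>0$. By Bessel's inequality,
$$\mathbb E\|\hat Q-Q\|^2\ge\frac1n\sum_{l\le k}\sigma_l^2\,\mathbb E(\hat z_l-z_l)^2\ge\frac{\Lambda(k)}{164}.$$
Either $k=n$ or $\lceil d\rceil\le18k$, so $\Lambda(k)\ge\Lambda(d)/18$. $\square$

For the complete bipartite graph of Sec. 3.3, take $k=1$. Here $\sigma_1^2=(n-K)/K$, and $U$ is the normalized indicator of the larger side. So (B∞) holds with $G^2=32$, and the error is at least $(n-K)/(164nK)\ge1/(328K)$.

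**Thm. 2(3).** For any $V$ with $k$ columns, (1), Bessel's inequality and Lemma 6 give
$$\mathbb E\,\mathrm{KL}(P\|\hat P)\ge\mathbb E\|\hat P-P\|^2\ge\frac k{164n}.\tag{9}$$
Take $k=\min\{\lfloor d/18\rfloor,n\}$. Let the columns of $V$ be the normalized indicators of $k$ disjoint sets of size $\lfloor n/k\rfloor\ge n/(2k)$. Then (B∞) holds with $G^2=32k$, so $G^2/\gamma=18k\le d$. $\square$

**Cor. 3.** By the maximum principle, $P=T^2P$ holds exactly when the rows of $P$ are constant on each of the $M$ classes.

For the lower bound, let $k=\min\{\lfloor d/9\rfloor,M\}$, and apply (9) to the normalized indicators $V$ of $k$ classes. Choose $U$ with $k$ orthonormal columns whose span contains the columns of $TV$. Then $Q$ is admissible for the second model $p^U$. On a disjoint union of $k$ equal cliques of size at least $3$, we can take $U=V$, and both models even satisfy (B∞) with $G^2/\gamma=9k$.

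For the upper bound, Thm. 2(2) gives $4d/n$. Alternatively, on a class with $N$ nodes, common distribution $u$ and label counts $N_j$, use Laplace's rule $\hat u_j=(N_j+1)/(N+c)$. For $u_j>0$ we have $\mathbb E[1/(N_j+1)]\le1/((N+1)u_j)$. So the expected KL error of each node in the class is at most
$$\sum_j\mathbb E\frac{u_j^2}{\hat u_j}-1\le\frac{c-1}{N+1}.$$
Averaging over nodes gives $(c-1)M/n$. $\square$

## C Further Related Work

**Learning with PL Losses.** Charles & Papailiopoulos (2018) prove stability bounds when the *empirical* loss is PL. We assume PL only for the population loss. Liu et al. (2023) improve the conditioning of SGD under interpolation and an additional aiming condition. Safaryan et al. (2023) analyze training on a teacher's soft labels as partial variance reduction, which is close to the GLINKX two-phase scheme.

**Estimation on Graphs.** Kirichenko & van Zanten (2017) prove minimax lower bounds for Laplacian-smooth functions, and Chen et al. (2026) study semi-supervised learning with graph neural networks. In Thm. 1 the spectrum enters instead through the dependence between neighborhood averages.

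**Proof Techniques.** Several of our tools are borrowed.

- Selection by tests over a locally small net is due to Le Cam (1973) and Birgé (2006). Our bounded test is in the spirit of Baraud (2011), and Neykov (2023) uses multiscale local packings.
- Enumerating the corrections of an online learner appears in Ben-David et al. (2009). Feldman (2017) updates a reference distribution along distinguishing queries.
- The covariance bound inside Lemma 5 is the stability criterion of deterministic annealing (Rose et al., 1990). Its convex-envelope form appears in Anantharam et al. (2013).
- The identity $F'=na$ is the area theorem for erasure channels (Ashikhmin et al., 2004). Bounding KL risk through mutual information follows Yang & Barron (1999).
- The $\cos^2$ prior is classical. Its restriction to a subspace follows the peakedness idea that Vaaler (1979) used for sections of the cube.

To our knowledge, the new ingredient is the dimension bound of Lemmas 3 and 5, which applies the PL inequality at a stationary point of a *different* loss.
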